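# Local Sparsity under Mesh Refinement in Simultaneous Functional Quantile Regression: A Two-Thirds Law

Claude

*Autonomous unpublished manuscript*

## Abstract

A locally sparse slope surface in functional quantile regression can be estimated by combining check losses at $K$ quantile levels, a thin-plate penalty, and a group LASSO over a triangulation. We ask whether the estimated null region survives refinement of the triangulation. For $C^r$ splines of degree at least $3r+2$, $r\ge1$, on quasi-uniform meshes of size $h\ll1/K$, the selection threshold shrinks by a factor of order $Kh$.

In the mesh-free problem, suppose that the observed curves are linearly independent on every interval and that no level interpolates the data. A finite weight on a monotone penalty $\iint p(|\beta|)$ can then force a null region across a fitted level if and only if $\liminf_{b\downarrow0}p(b)/b^{2/3}>0$. Thus the LASSO and SCAD fail, and the critical bridge exponent is $2/3$ rather than $1$.

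With bounded covariates, adaptive weights from a uniformly consistent pilot and slowly vanishing tuning parameters, the probability that the mesh-free bridge estimator recovers a null disc crossing a fitted level tends to one for exponents $q\le2/3$ and to zero for $2/3<q\le1$. A reweighting of the triangles restores exact zeros in the limit while keeping the problem convex.

## 1 Introduction

Temperature matters to a crop in some weeks and not in others, and the weeks that matter for a poor harvest need not be those that matter for a good one. To locate these periods for soybeans in Kansas, Hu and Cao (2026) use the model

$$Q_Y(u\mid Z,X)=Z^\top\alpha(u)+\int_0^T\beta(t,u)X(t)\,dt, \tag{1}$$

where $Y$ is yield, $X$ is the temperature curve, and $Z$ contains an intercept and scalar predictors. The main object of interest is the null region on which $\beta(t,u)=0$. Their estimator is a spline over a triangulation of the time–quantile rectangle. It minimizes a sum of check losses at finitely many levels, plus a roughness penalty and a group LASSO with one group per triangle.

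The estimated null region is a union of triangles, so the obvious way to sharpen it is to use smaller triangles. This article asks what happens to the null region when one does so.

Earlier work suggests that refinement should be harmless. Cardot et al. (2005) and Kato (2012) estimate (1) one level at a time. Locally sparse estimators were developed for mean regression by James et al. (2009), Zhou et al. (2013), Lin et al. (2017) and Bernardi et al. (2023), and for a single quantile by Liang et al. (2023). Lin et al. (2017) show that their cellwise penalty converges to an integral, and report that more knots help to identify the null region. In these locally sparse methods the loss and the sparsity penalty involve the same domain. In the simultaneous problem, the loss sees the surface only along finitely many lines, whereas the penalty is an area integral. Hu and Cao (2026) give error bounds but no theorem on exact zeros. To our knowledge, the effect of this mismatch has not been studied.

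The mechanism can be seen from a ridge of height $b$ and width $w$ along a fitted level. Give roughness the weight $\lambda$ and $\iint|\beta|^q$ the weight $\mu$. Per unit length, the ridge costs about $\lambda b^2w^{-3}+\mu b^qw$. Once the mesh permits the best width, the cost is of order

$$\lambda^{1/4}\mu^{3/4}\,b^{(2+3q)/4}. \tag{2}$$

The gain in fit is linear in $b$, so a small ridge is profitable whenever $q>2/3$.

We prove that this calculation gives the exact dividing line. Theorems 1 and 2 quantify it on quasi-uniform meshes. Theorem 3 classifies monotone penalties in the mesh-free problem, for locally linearly independent curves and fits that do not interpolate. Theorem 4 identifies (2) as the limiting penalty when $\lambda/\mu\to0$ with $\lambda\mu^3$ fixed. Theorem 5 gives a large-sample zero–one law for adaptively weighted mesh-free estimators.

Several ideas come from elsewhere. In finite dimensions, the role of a singularity at zero and the critical exponent $1$ are classical (Knight and Fu, 2000; Fan and Li, 2001). Other regularizers are known to degenerate in continuum limits (Lassas and Siltanen, 2004; Nadler et al., 2009). The scaling (2) is that of a Gagliardo–Nirenberg inequality (see Gabushin, 1967, and, for $q=1$, Berkovitz and Pollard, 1967). Power-law costs of thin ridges appear in Oudet and Santambrogio (2011). Our proof of exact vanishing adapts the local energy method (Bernis, 1984; Antontsev et al., 2002) and the hole-filling argument of Widman (1971).

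Section 2 defines the estimators and Section 3 states the results. Section 4 describes their practical meaning, and Section 5 concludes. All proofs are in the supplementary material below.

## 2 Simultaneous Functional Quantile Regression

Let $\mathscr U=(\underline u,\overline u)$ with $0<\underline u<\overline u<1$, and let $\Omega=(0,T)\times\mathscr U$. The fitted levels are $u_k=\underline u+k\omega$ for $k=1,\dots,K$, where $\omega=(\overline u-\underline u)/(K+1)$. Write $\Gamma_k=(0,T)\times\{u_k\}$, and let $f_k=f(\cdot,u_k)$ be the trace of a function $f$ on this line.

For data $(y_i,z_i,x_i)_{i=1}^n$ and the check function $\rho_u(e)=e(u-1\{e<0\})$, define

$$L(f)=\min_{\alpha}\frac1{nK}\sum_{k=1}^K\sum_{i=1}^n\rho_{u_k}(e_{ik}),\qquad e_{ik}=y_i-z_i^\top\alpha_k-\langle x_i,f_k\rangle .$$

Here $(\alpha_1,\dots,\alpha_K)$ ranges over a linear space, which may be unrestricted or generated by B-splines. Residuals always refer to a minimizing $\alpha$. Level $k$ *interpolates* if $e_{ik}=0$ for all $i$. Put

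$$L_0=L(0),\qquad G=\max_t\frac1n\sum_i|x_i(t)|.$$

The loss is a convex function of the traces. We call $g=(g_1,\dots,g_K)$ a *score* at $f$ if $-g/K$ is a subgradient of this function. Every score has the form

$$g_k=\frac1n\sum_i\xi_{ik}x_i,\qquad \xi_{ik}\in\partial\rho_{u_k}(e_{ik})\subset[-1,1]. \tag{3}$$

Unless level $k$ interpolates, $\max_i|\xi_{ik}|\ge\min(u_k,1-u_k)$.

### 2.1 Locally Sparse Estimation on a Triangulation

Let $\Delta=\{\Lambda_j\}$ triangulate $\overline\Omega$, with longest edge $h$, and let $S_d^r(\Delta)$ be the space of $C^r$ splines of degree $d$. Let $N_j(s)$ be the root mean square of the Bernstein coefficients of $s$ on $\Lambda_j$, or the root mean square of its values there. All results hold for either choice. For $\lambda>0$, $0<q\le1$ and weights $0<\mu_j<\infty$, let $\hat\beta_\Delta$ be any minimizer over $S_d^r(\Delta)$ of

$$F_\Delta(s)=L(s)+\lambda R(s)+P_\Delta(s),$$

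$$R(s)=\int_\Omega|\nabla^2s|^2,\qquad P_\Delta(s)=\sum_j\mu_j|\Lambda_j|N_j(s)^q .$$

Here $\nabla^2$ is the Hessian and $|\Lambda_j|$ is area. The case $q=1$ includes the unweighted estimator of Hu and Cao (2026) and both of their adaptive options.

### 2.2 Mesh-Free Estimation

Let $\mu$ be a positive continuous function on $\overline\Omega$, possibly depending on the data. Let $p$ be continuous and nondecreasing, with $p(0)=0$. A *mesh-free estimator* $\hat\beta$ is any minimizer over $H^2(\Omega)$ of

$$F(f)=L(f)+\lambda R(f)+\int_\Omega\mu\,p(|f|).$$

For $p(b)=b^q$, the corresponding triangle weights are given by $\mu_j|\Lambda_j|=\int_{\Lambda_j}\mu$.

We also consider a *level-adjusted* group LASSO, with $q=1$ and

$$\mu_j|\Lambda_j|=\int_{\Lambda_j}\mu+\frac1K\sum_k\int_{\Lambda_j\cap\Gamma_k}\mu\,dt. \tag{4}$$

An edge lying on some $\Gamma_k$ is counted in one triangle only. The mesh-free version is the convex criterion

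$$F^+(f)=L(f)+\lambda R(f)+\int_\Omega\mu|f|+\frac1K\sum_k\int_{\Gamma_k}\mu|f|\,dt .$$

## 3 Theoretical Properties

We use the following assumptions, of which (A1) is in force throughout.

- **(A1)** The curves $x_1,\dots,x_n$ are continuous on $[0,T]$.
- **(A2)** The integers $r\ge1$ and $d\ge3r+2$ are fixed, and every triangle contains a disc of radius $c_0h$ for a fixed $c_0>0$.
- **(A3)** The curves are linearly independent on every nonempty open interval.

For independent copies of $X$, (A3) holds almost surely if the law of $X$ restricted to any interval gives no mass to finite-dimensional subspaces. Brownian motion conditioned to stay in $[-1,1]$ is a bounded example. All results before Theorem 5 are deterministic.

**Theorem 1.** *Assume (A2) and $q=1$. There are constants $c,C>0$, depending only on $\Omega,d,r,c_0$, such that the following hold when $Kh\le c$.*

*(i) There is a score $g$ at $\hat\beta_\Delta$ with this property. If $\hat\beta_\Delta$ vanishes on a disc in $\Omega$ with center $(t,u_k)$ and radius $Ch$, and $\mu_j\le\bar\mu$ on the triangles meeting the disc, then*

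$$|g_k(t)|\le C\bar\mu Kh+C\sup_{|t'-t|\le Ch}|g_k(t')-g_k(t)|.$$

*(ii) If some score $g^0$ at the zero function satisfies $\max_k\|g_k^0\|_\infty\le cKh\min_j\mu_j$, then $\hat\beta_\Delta\equiv0$.*

A LASSO with weight $\mu$ is meant to suppress scores of order $\mu$. On a fine mesh the threshold is instead of order $\mu Kh$. Raising all the weights to compensate destroys the estimate.

**Corollary 1.** *Assume (A2), (A3) and $q=1$. Fix the data, $K$, and a disc $D\subset\Omega$ centered on $\Gamma_k$. There are $h_0,C'>0$ such that the following holds for all $h\le h_0$, all $\lambda$ and all weights. If $\hat\beta_\Delta=0$ on $D$ and level $k$ does not interpolate, then*

$$\max_{j:\Lambda_j\cap D\ne\emptyset}\mu_j\ge\frac1{C'h},\qquad \int_\Omega|\hat\beta_\Delta|\le C'h\,\frac{\max_j\mu_j}{\min_j\mu_j}.$$

The exponent $2/3$ already appears at the start of the regularization path. For equal weights $\mu_j=\mu$, let $\mu_*(\Delta)$ be the infimum of the values of $\mu$ for which zero minimizes $F_\Delta$.

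**Theorem 2.** *Assume (A2), (A3) and $L_0>0$, and fix the data, $K$, $\lambda$ and $q\in(0,1]$. As $h\to0$,*

$$\mu_*(\Delta)\asymp h^{-\max(3q-2,\,0)}.$$

We now pass to the limit.

**Proposition 1.** *Assume (A2), and fix the data, $K$, $\lambda$, the function $\mu$ and $p(b)=b^q$. Use the triangle weights of Section 2.2. As $h\to0$, every sequence of estimators $\hat\beta_\Delta$ has a subsequence converging uniformly to a minimizer of $F$, or of $F^+$ in the case of (4).*

Let $W_a$ and $W_{2a}$ denote concentric open squares with sides parallel to the axes and half-sides $a$ and $2a$. The next theorem is our main result.

**Theorem 3.** *(i) Assume (A3) and $\liminf_{b\downarrow0}p(b)/b^{2/3}=0$. For every $K$, $\lambda$ and $\mu$, if $\hat\beta$ vanishes in a neighborhood of a point of $\Gamma_k$, then level $k$ interpolates. This also holds for local minimizers of $F$ in $H^2(\Omega)$.*

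*(ii) Assume $\liminf_{b\downarrow0}p(b)/b^{2/3}>0$. There is a constant $C$, depending only on $p$, such that $\hat\beta=0$ on $W_a$ whenever $W_{2a}\subset\Omega$ and*

$$\inf_{W_{2a}}\mu\ \ge\ C\max\left\{L_0^2/\lambda,\ \lambda a^{-4},\ G^{4/3}\lambda^{-1/3}\right\}. \tag{5}$$

*(iii) The conclusion of (ii) holds for minimizers of $F^+$, with an absolute constant $C$ and with $G$ in place of the last entry of (5).*

Part (i) covers every convex $p$, SCAD, the minimax concave penalty, and bridge penalties with $q>2/3$. No finite weights can rescue them, even weights chosen with knowledge of the true null region. For the LASSO with rough curves, the trace itself has no zero interval.

**Proposition 2.** *Let $p(b)=b$. Suppose that no nontrivial linear combination of the $x_i$ is Hölder continuous of order $3/4$ on any interval. If $\hat\beta(\cdot,u_k)$ vanishes on an interval, then level $k$ interpolates.*

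Independent Brownian paths satisfy this hypothesis almost surely, because their quadratic covariation matrix on each dyadic interval is positive definite.

We next identify the penalty that acts on the fitted levels. Put $\gamma=(2+3q)/4$ and

$$\kappa_q=\inf\left\{\int_{\mathbb R}\big(|v''|^2+|v|^q\big):\ v\in H^2(\mathbb R)\text{ has compact support},\ v(0)=1\right\}.$$

Lemma 1 below shows that $\kappa_q>0$.

**Theorem 4.** *Fix the data and $K$. Let $p(b)=b^q$ with $2/3\le q\le1$, and let $\mu$ be constant on $\Omega$. Suppose that $\lambda/\mu\to0$ while $\lambda^{1/4}\mu^{3/4}=\nu$ is fixed.*

*(i) The estimator $\hat\beta$ is eventually zero on each compact subset of $\Omega\setminus\bigcup_k\Gamma_k$.*

*(ii) Its traces form a minimizing sequence in $L^\gamma(0,T)^K$ for*

$$F_0(b)=L(b)+\kappa_q\nu\sum_k\int_0^T|b_k|^\gamma .$$

*(iii) If $q>2/3$, the traces converge in $L^\gamma$ to the unique minimizer $b^*$ of $F_0$. For some score $g$ at $b^*$,*

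$$b_k^*(t)=\operatorname{sign}\{g_k(t)\}\left\{\frac{|g_k(t)|}{\gamma\kappa_qK\nu}\right\}^{4/(3q-2)}. \tag{6}$$

In this regime the group LASSO becomes a bridge penalty with exponent $5/4$, and the estimate at each level is proportional to the signed fourth power of the score. The null region fills the gaps between the levels, where the loss carries no information. It is the exponent $q=2/3$ that produces a LASSO on the levels.

Finally, let $n\to\infty$ with an arbitrary sequence $K=K_n$ and unrestricted $\alpha_k$. We add two assumptions.

- **(A4)** The data are i.i.d. from (1), with $\beta$ continuous on $\overline\Omega$ and $\alpha$ bounded on $\mathscr U$. Both $\|X\|_\infty$ and $|Z|$ are bounded, $E(ZZ^\top)$ is nonsingular, $E|Y|<\infty$, and the conditional law of $Y$ has no atoms.
- **(A5)** A continuous pilot $\tilde\beta$ satisfies $P(\|\tilde\beta-\beta\|_\infty\le\delta_n)\to1$, where $0<\delta_n\to0$. We take $\lambda=\lambda_n$ and $\mu=\tau_n(|\tilde\beta|+\delta_n)^{-\eta}$ with $\eta>0$, where

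$$\lambda_n,\tau_n\to0,\qquad \lambda_n\tau_n\delta_n^{-\eta}\to\infty,\qquad n^{q/2}\min(\lambda_n,\tau_n)\to\infty .$$

The choice $\lambda_n=\tau_n=\max(\delta_n^{\eta/3},n^{-q/4})$ always meets the last three conditions. The *excess risk* of a fit is its expected check loss on a new observation, minus that of the true quantile, averaged over the fitted levels.

**Theorem 5.** *Assume (A4), (A5), and (A3) almost surely for each $n$. Let $p(b)=b^q$ with $0<q\le1$. Then the excess risk of the mesh-free estimator tends to zero in probability.*

*Let $D$ be a closed disc in the interior of $\{(t,u)\in\Omega:\beta(t,u)=0\}$. Suppose that the interior of $D$ meets a fitted level for all large $n$, as it does if $K_n\to\infty$. Then*

$$P(\hat\beta=0\text{ on }D)\longrightarrow\begin{cases}1,&q\le2/3,\\ 0,&q>2/3.\end{cases}$$

*For the level-adjusted LASSO, the excess risk also tends to zero and this probability tends to one.*

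## 4 Implications for Data Analysis

The triangulation and the quantile grid should be chosen together. The soybean analysis of Hu and Cao (2026) uses levels spaced $0.05$ apart and a season of about 43 weeks. With time rescaled to unit length, a quasi-uniform mesh that resolves single weeks is already finer than the quantile grid. We have not reanalyzed those data and make no claim about the reported fit.

The loss of sparsity may be hard to see in a plot. For the LASSO, formula (6) turns a score one tenth of the maximum into an estimate $10^{-4}$ times the maximum. If such values are rounded to zero, the reported null region depends on the rounding tolerance.

The weights (4) offer a simple remedy. They require only the lengths of the intersections between triangles and fitted levels, and the problem remains a second-order cone program.

## 5 Conclusions and Discussion

When a surface is fitted along finitely many lines, the roughness penalty changes the effective exponent of the sparsity penalty from $q$ to $(2+3q)/4$. Under (A3), and barring interpolation, the mesh-free estimator can have null regions across those lines exactly when the penalty is at least of order $b^{2/3}$ at zero.

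The results concern exact zeros, which estimation error bounds do not address. The local vanishing in Theorem 3(ii) and (iii) is proved for global minimizers of the mesh-free criteria. For the corresponding bridge and level-adjusted spline estimators, Proposition 1 gives only uniform convergence to zero on the same squares. The constants in Theorem 1 are free of the data, but those in Corollary 1 and Theorem 2 are not. A sharp condition for selection consistency in terms of $n$, $K$ and $h$ jointly remains open.

## SUPPLEMENTARY MATERIAL

### S1 Preliminaries

The letters $c,C$ denote positive constants that may change from line to line. Since $L\ge0$, comparison with zero shows that the total penalty at any minimizer is at most $L_0$. The check function is 1-Lipschitz, so

$$|L(f)-L(\tilde f)|\le\frac GK\sum_k\int|f_k-\tilde f_k|. \tag{S1}$$

Equivalence of norms on a reference triangle gives $N_j(s)\asymp\sup_{\Lambda_j}|s|$. If $h<\omega$, each triangle meets at most one line $\Gamma_k$, in a segment of length at most $h$. Under (A2), therefore,

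$$\sum_j|\Lambda_j|N_j(s)^q\ \ge\ c\int_\Omega|s|^q+ch\sum_k\int|s_k|^q. \tag{S2}$$

We use the quasi-interpolant of Lai and Schumaker (1998). Under (A2), there is a linear operator $\Pi$ into $S_d^r(\Delta)$ such that, for $v\in C^3(\overline\Omega)$,

$$\|\nabla^m(v-\Pi v)\|_\infty\le Ch^{3-m}\|\nabla^3v\|_\infty,\qquad m=0,1,2. \tag{S3}$$

The value of $\Pi v$ at a point depends only on $v$ within distance $C_0h$ of that point. The constants $C$ and $C_0\ge1$ depend only on $d,r,c_0$.

For constants $\lambda,\mu_0>0$ and $0<q\le1$, define the width $\ell(b)=(\lambda b^{2-q}/\mu_0)^{1/4}$. Then

$$\mu_0b^q\ell(b)=\lambda^{1/4}\mu_0^{3/4}b^\gamma,\qquad \mu_0b^q\ell(b)^2=(\lambda\mu_0)^{1/2}b^{1+q/2}. \tag{S4}$$

**Lemma 1.** *(a) For each bounded interval or rectangle $S$ there is $c=c(S,q)>0$ such that every $v\in H^2(S)$, with $B=\sup_S|v|$, satisfies*

$$\int_S\big(\lambda|\nabla^2v|^2+\mu_0|v|^q\big)\ge c\min(\lambda B^2,\mu_0B^q).$$

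*(b) There is $c_1=c_1(q)>0$ with the following property. If $S$ is an interval ($m=1$) or a square ($m=2$) of side $\ell(b)$, and $\sup_S|v|\ge b>0$, then*

$$\int_S\big(\lambda|\nabla^2v|^2+\mu_0\min(|v|,b)^q\big)\ge c_1\mu_0b^q\ell(b)^m .$$

*Proof.* The integral $\int_S(|\nabla^2v|^2+|v|^q)$ is bounded away from zero over functions with $\sup|v|=1$. Otherwise a sequence along which it tends to zero would be bounded in $H^2(S)$. By compactness of the embedding in $C(\overline S)$, a subsequence would converge uniformly to a function with supremum one and $\int|v|^q=0$, which is impossible.

Applying this bound to $v/B$ proves (a). For (b), rescale so that $\lambda=\mu_0=b=\ell(b)=1$. Then apply the same bound to $v/B$, noting that $B\ge1$ and $|v|/B\le\min(|v|,1)$. ∎

**Lemma 2.** *Let $0<q\le1$ and $M>0$, and suppose $p(b)\ge\min(b,M)^q$ for all $b\ge0$. Let $\mu\ge\mu_0$ on $W_{2a}\subset\Omega$. There is $c_2=c_2(q)>0$ such that, if*

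$$L_0\le c_2\mu_0M^q\ell(M)^2,\qquad \ell(M)\le c_2a, \tag{S5}$$

*then $f=0$ on $W_a$ in each of these cases:*

*(a) $f$ minimizes $F$ and $W_{2a}$ meets no line $\Gamma_k$;*

*(b) $f$ minimizes $F$, $q=2/3$ and $G\le c_2\lambda^{1/4}\mu_0^{3/4}$;*

*(c) $f$ minimizes $F^+$, $p(b)=b$, $q=1$ and $G\le\mu_0$.*

*Proof.* We take $c_2\le\min(1,c_1/2)$ and impose one more restriction in Step 3.

*Step 1: energy controls height.* Every point of $\overline W_{2a}$ lies in a closed subsquare of side $\ell(M)$. The total penalty is at most $L_0$, so Lemma 1(b) and (S5) give $|f|<M$ on $\overline W_{2a}$. Hence $p(|f|)\ge|f|^q$ there. For $a\le s\le2a$, put

$$E(s)=\int_{W_s}\big(\lambda|\nabla^2f|^2+\mu_0|f|^q\big)\le L_0,\qquad B(s)=\sup_{W_s}|f|.$$

Since $\ell(B(s))\le a$, Lemma 1(b) gives $E(s)\ge c_1\mu_0B(s)^q\ell(B(s))^2$. As a function of $b$, the quantity $b^q\ell(b)^2$ is a constant multiple of $\ell(b)^\zeta$, where $\zeta=(4+2q)/(2-q)$. By (S5), for every $\sigma>0$,

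$$E(s)\le\sigma L_0\quad\Longrightarrow\quad\ell(B(s))\le\sigma^{1/\zeta}\ell(M). \tag{S6}$$

*Step 2: hole filling.* Let $a\le s<s'\le2a$ with $\delta=s'-s\ge\ell(B(s'))$, and let $A=W_{s'}\setminus W_s$. Choose a smooth $\chi$ with values in $[0,1]$, equal to zero on $W_s$ and to one outside $W_{s'}$, such that $|\nabla^m\chi|\le C\delta^{-m}$ for $m=1,2$.

Compare $f$ with $\chi f$. Because $p(|\chi f|)\le p(|f|)$, minimality gives

$$E(s)\le\lambda\int_A|\nabla^2(\chi f)|^2+J,$$

where $J=L(\chi f)-L(f)$. In case (c), $J$ also includes the change in the line penalty.

The frame $A$ is covered, with bounded overlap, by squares of side $\delta$ contained in it. On each of them the standard interpolation inequality reads $\delta^{-2}\int|\nabla f|^2\le C\int(|\nabla^2f|^2+\delta^{-4}f^2)$. Moreover, $\delta\ge\ell(B(s'))$ implies $\lambda\delta^{-4}f^2\le\mu_0|f|^q$ on $A$. Thus, for an absolute constant $C_1$,

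$$\lambda\int_A|\nabla^2(\chi f)|^2\le C_1\{E(s')-E(s)\}.$$

We claim that $J\le E(s')/2$. In case (a), $J=0$. In case (c), (S1) gives

$$J\le\frac{G-\mu_0}K\sum_k\int_{\Gamma_k}(1-\chi)|f|\le0.$$

In case (b), let $b(t)$ be the supremum of $|f|$ on the vertical section of $W_{s'}$ at $t$. By (S1), $J\le G\int b(t)\,dt$. Almost every section of $f$ lies in $H^2$, and $\ell(b(t))\le a$. Apply Lemma 1(b) on each such section. Since $\gamma=1$, (S4) gives

$$c_1\lambda^{1/4}\mu_0^{3/4}\int b(t)\,dt\le E(s').$$

This proves the claim. Combining the bounds,

$$E(s)\le\theta E(s'),\qquad\theta=\frac{C_1+1/2}{C_1+1}<1. \tag{S7}$$

*Step 3: iteration.* Set $s_0=2a$ and $s_{j+1}=s_j-\theta^{j/\zeta}\ell(M)$. If $c_2\le1-\theta^{1/\zeta}$, then every $s_j\ge a$. Suppose $E(s_j)\le\theta^jL_0$, as holds for $j=0$. By (S6), $s_j-s_{j+1}\ge\ell(B(s_j))$, so (S7) gives $E(s_{j+1})\le\theta^{j+1}L_0$. Therefore $E(a)=0$. ∎

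### S2 Proof of Theorem 1 and Corollary 1

(i) The criterion is convex. Hence there is a score $g$ such that $s\mapsto K^{-1}\sum_l\langle g_l,s_l\rangle$ is a subgradient of $\lambda R+P_\Delta$ at $\hat\beta_\Delta$. If a spline $s$ is supported where $\hat\beta_\Delta=0$, the directional derivatives of this penalty along $\pm s$ both equal $P_\Delta(s)$. For such $s$,

$$\Big|\sum_l\langle g_l,s_l\rangle\Big|\le KP_\Delta(s). \tag{S8}$$

Take a smooth bump with values in $[0,1]$, supported in the unit disc and equal to one on the disc of radius $1/2$. Let $v$ be this bump moved to center $(t,u_k)$ and scaled to radius $Nh$, and put $s=\Pi v$. By (S3), $\|s-v\|_\infty\le CN^{-3}$. Fix $N\ge C_0$ so that this is at most $1/8$. Then $s$ is supported within distance $2Nh$ of the center, and

$$\int s_k\ge Nh/2,\qquad\int|s_k|\le5Nh,\qquad P_\Delta(s)\le C\bar\mu h^2.$$

If $Kh$ is small, the support meets no other line. Substituting $g_k=g_k(t)+\{g_k-g_k(t)\}$ in (S8) proves (i).

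(ii) By convexity and (S2), if the constant $c$ in the statement is small enough,

$$L_0-L(s)\le\frac1K\max_k\|g^0_k\|_\infty\sum_k\int|s_k|\le\frac12P_\Delta(s).$$

Thus $F_\Delta(s)>L_0$ for every $s\ne0$.

For the corollary, let $I$ be the middle half of the time interval cut out by $D$ on $\Gamma_k$. By (A3), $\xi\mapsto\sup_I|n^{-1}\sum_i\xi_ix_i|$ is a norm on $\mathbb R^n$. Since level $k$ does not interpolate, (3) gives $\sup_I|g_k|\ge c'$, with $c'>0$ independent of the mesh and the tuning. By (A1) and $|\xi_{ik}|\le1$, the oscillation term in (i) tends to zero with $h$, uniformly over scores. This proves the first inequality. The second follows from it and from $c\min_j\mu_j\int|\hat\beta_\Delta|\le P_\Delta(\hat\beta_\Delta)\le L_0$. ∎

### S3 Proof of Theorem 2

We use a construction that will be needed again. Let $I$ be an open interval and let $k$ be a level that does not interpolate. By (A3), the map $\phi\mapsto(\langle x_i,\phi\rangle)_i$ from $C_c^\infty(I)$ to $\mathbb R^n$ is onto. Choose $\phi$ with $\langle x_i,\phi\rangle=e_{ik}$ for all $i$. Let $\psi$ be smooth, with values in $[0,1]$, equal to one on $[-1,1]$ and supported in $[-2,2]$. Define

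$$v_w(t,u)=\phi(t)\psi\{(u-u_k)/w\}. \tag{S9}$$

If $2w<\omega$, adding $\epsilon v_w$ multiplies the residuals at level $k$ by $1-\epsilon$ and leaves the others unchanged. For $0<\epsilon\le1$, the loss thus falls by at least $\epsilon\iota$, where $\iota=(nK)^{-1}\sum_i\rho_{u_k}(e_{ik})>0$.

*Lower bound.* Since $L_0>0$, we can apply the construction at the zero function. Let $s=\Pi v_w$ with $C_0h\le w\le\omega/4$. By locality, $s$ vanishes on the other lines. On $\Gamma_k$ it agrees with the quasi-interpolant of $(t,u)\mapsto\phi(t)$. Hence (S3) gives

$$\|s_k-\phi\|_\infty=O(h^3),\qquad R(s)\le Cw^{-3},\qquad P_\Delta(s)\le C\mu w.$$

If zero is a minimizer and $h$ is small, it follows that

$$\epsilon\iota/2\le C\epsilon^2w^{-3}+C\mu\epsilon^qw\qquad(0<\epsilon\le1).$$

Taking $\epsilon$ to be a small multiple of $w^3$ gives $\mu\ge cw^{2-3q}$. Use $w=C_0h$ if $q>2/3$, and $w=\omega/4$ otherwise.

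*Upper bound.* Let $\mu=C_*h^{-\max(3q-2,0)}$ with $C_*$ large, and let $s$ be a minimizer. By (S2), Lemma 1(b) applies with $\mu_0=c\mu$. With $m=2$ and (S4), it gives $\|s\|_\infty\le1$. Also $\ell(1)\le\omega$, so the vertical intervals of lengths $\ell(|s_k(t)|)$ centered at the $u_k$ are disjoint. Lemma 1(b) with $m=1$, together with (S2), gives

$$\lambda R(s)+P_\Delta(s)\ge c\sum_k\int\big(\mu^{3/4}|s_k|^\gamma+\mu h|s_k|^q\big).$$

If $q\le2/3$, then $\gamma\le1$ and the integrand is at least $C_*^{3/4}|s_k|$. If $q>2/3$, put $\vartheta=(3q-2)/(2-q)\in(0,1]$. For $b>0$,

$$\mu^{3/4}b^\gamma+\mu hb^q\ge(\mu^{3/4}b^\gamma)^{1-\vartheta}(\mu hb^q)^\vartheta=(\mu h^{3q-2})^{1/(2-q)}b=C_*^{1/(2-q)}b .$$

In either case, for large $C_*$, (S1) shows that the total penalty is at least $2\{L_0-L(s)\}$. Since $F_\Delta(s)\le L_0$, the penalty is zero and $s=0$. ∎

### S4 Proof of Proposition 1

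In both cases $\mu_j|\Lambda_j|=\pi(\Lambda_j)$ for a fixed finite measure $\pi$, and the limiting sparsity penalty is $\int|f|^q\,d\pi$. Write $F$ for either limiting criterion.

Since $r\ge1$, the splines lie in $H^2(\Omega)\subset C^{0,1/2}(\overline\Omega)$. Each $N_j$ is a norm on polynomials with $N_j(1)=1$. For $(t,u)\in\Lambda_j$, therefore,

$$\big|N_j(s)-|s(t,u)|\big|\le Ch^{1/2}\|s\|_{H^2}.$$

It follows that $F_\Delta-F\to0$ uniformly on $H^2$-bounded sets of splines.

By (S2) and Lemma 1(a), the estimators are bounded in $H^2$. A subsequence converges weakly in $H^2$, and uniformly, to some $f$. For $v\in C^\infty(\overline\Omega)$, lower semicontinuity and (S3) give

$$F(f)\le\liminf F_\Delta(\hat\beta_\Delta)\le\lim F_\Delta(\Pi v)=F(v).$$

Such $v$ are dense in $H^2(\Omega)$ and $F$ is continuous, so $f$ is a minimizer. ∎

### S5 Proof of Theorem 3

(i) Suppose that $\hat\beta$ vanishes on $I\times(u_k-w_0,u_k+w_0)$ and that level $k$ does not interpolate. Form (S9) from the residuals of $\hat\beta$. For small $w$, the function $v_w$ is supported in this rectangle, so

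$$F(\hat\beta+\epsilon v_w)-F(\hat\beta)\le-\epsilon\iota+C\epsilon^2w^{-3}+Cw\,p(\epsilon\|\phi\|_\infty).$$

With $w=N\epsilon^{1/3}$, the right side equals

$$\epsilon\left\{-\iota+CN^{-3}+CN\epsilon^{-2/3}p(\epsilon\|\phi\|_\infty)\right\}.$$

Fix $N$ so that $CN^{-3}<\iota/2$. By the assumption on $p$, the expression is negative along a sequence $\epsilon\downarrow0$. Since $\|\epsilon v_w\|_{H^2}^2=O(\epsilon)$, the function $\hat\beta$ is not even a local minimizer.

(ii) Monotonicity and the assumption on $p$ give $p(b)\ge c_p\min(b,1)^{2/3}$ for some $c_p>0$. Replace $(p,\mu)$ by $(p/c_p,c_p\mu)$ and apply Lemma 2(b) with $M=1$. By (S4), its conditions follow from (5).

(iii) Apply Lemma 2(c) with $M=1$. ∎

### S6 Proof of Proposition 2

Let $\mathcal B=(\partial_t^2+\partial_u^2)^2$. The optimality condition for the convex criterion gives a score $g$ and a function $\sigma$ with $|\sigma|\le1$ such that, as distributions,

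$$2\lambda\mathcal B\hat\beta+\mu\sigma=\frac1K\sum_lg_l(t)\,\delta_{u_l}(u).$$

Suppose $\hat\beta_k=0$ on an open interval $I$. For $|y|<\omega$, put $v(t,y)=\hat\beta(t,u_k+y)+\hat\beta(t,u_k-y)$. Then $v\in H^2$, the traces of $v$ and $\partial_yv$ vanish on $I\times\{0\}$, and $\mathcal Bv$ is bounded on $y>0$.

By local boundary regularity for the biharmonic Dirichlet problem (Agmon et al., 1959), $v\in W^{4,m}$ for every finite $m$ on small upper half-discs centered on $I\times\{0\}$. Thus $\partial_y^3v(\cdot,0+)$ is locally Hölder continuous of every order below one.

The function $v$ is even in $y$, and $\partial_yv(\cdot,0)=0$. Hence the singular part of $\mathcal Bv$ along the segment is $2\partial_y^3v(\cdot,0+)\delta_0$. Comparison with the optimality condition gives $g_k=2\lambda K\,\partial_y^3v(\cdot,0+)$ on $I$. The hypothesis on the curves now forces $\xi_{ik}=0$ for all $i$ in (3), so level $k$ interpolates. ∎

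### S7 Proof of Theorem 4

Put $\varepsilon=(\lambda/\mu)^{1/4}$ and $\mu_0=\mu$. Then $\lambda=\nu\varepsilon^3$, $\mu=\nu/\varepsilon$ and $\ell(b)=\varepsilon b^{(2-q)/4}$.

(i) By (S4), $M=C\varepsilon^{-2/(2+q)}$ satisfies the first condition of (S5) if $C$ is large. Moreover,

$$\ell(M)=O\big(\varepsilon^{(2+3q)/(4+2q)}\big)\to0.$$

Cover the compact set by finitely many squares $W_a$ whose doubles lie in $\Omega$ and avoid the lines, and apply Lemma 2(a). For later use, Lemma 1(b) also gives $\|\hat\beta\|_\infty\le M$ for small $\varepsilon$.

(ii) Let $\kappa_q(A)$ be the infimum of $\int_{-A}^A(|v''|^2+|v|^q)$ over $v\in H^2(-A,A)$ with $v(0)=1$. It is nondecreasing in $A$ and at most $\kappa_q$.

We first show that $\kappa_q(A)\to\kappa_q$. Take $v$ within $1/A$ of the infimum. On each side of zero there is a unit interval on which its integral is $O(1/A)$. By Lemma 1(a), the supremum of $|v|$ on these intervals tends to zero, and hence so does its $H^2$ norm there. Cutting $v$ off across the two intervals shows that $\kappa_q\le\kappa_q(A)+o(1)$.

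Now take $t$ such that $\hat\beta(t,\cdot)\in H^2$ and $b=|\hat\beta_k(t)|>0$. Rescale the height by $b$ and $u-u_k$ by $\ell(b)\le\ell(M)$. This gives

$$\int_{|u-u_k|<\omega/2}\big(\lambda|\partial_u^2\hat\beta|^2+\mu|\hat\beta|^q\big)\,du\ \ge\ \nu b^\gamma\,\kappa_q\!\left(\frac{\omega}{2\ell(M)}\right).$$

Integrating over $t$ and summing over $k$,

$$F(\hat\beta)\ge\{1-o(1)\}F_0(\hat\beta_1,\dots,\hat\beta_K). \tag{S10}$$

For the reverse bound, take step functions $b_k=\sum_jb_{kj}1_{I_j}$ on disjoint intervals $I_j$. Take cutoffs $\chi_j\in C_c^\infty(I_j)$ with values in $[0,1]$, and a function $v$ admissible in the definition of $\kappa_q$. Set

$$f(t,u)=\sum_{k,j:\,b_{kj}\ne0}b_{kj}\,\chi_j(t)\,v\!\left(\frac{u-u_k}{\ell(|b_{kj}|)}\right).$$

For small $\varepsilon$ the summands have disjoint supports, and $f_k=\sum_jb_{kj}\chi_j$. The terms of $\lambda R(f)$ involving a time derivative are $O(\varepsilon^2)$. The rest of the penalty is at most

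$$\nu\int\big(|v''|^2+|v|^q\big)\cdot\sum_k\int|b_k|^\gamma .$$

Let $\varepsilon\to0$, then let $\chi_j\to1_{I_j}$ in $L^1$, and then optimize over $v$. We obtain $\limsup F(\hat\beta)\le F_0(b)$. Step functions are dense in $L^\gamma$ and $F_0$ is continuous there, so $\limsup F(\hat\beta)\le\inf F_0$. Together with (S10), this proves (ii).

(iii) Here $\gamma>1$, so $F_0$ is strictly convex and coercive on a reflexive space. It has a unique minimizer $b^*$, to which every minimizing sequence converges weakly. The loss is weakly continuous, being a continuous function of finitely many bounded linear functionals. Hence the $L^\gamma$ norms of the sequence converge to that of $b^*$, and uniform convexity gives strong convergence. The optimality condition

$$\gamma\kappa_q\nu|b_k^*|^{\gamma-1}\operatorname{sign}(b_k^*)=g_k/K$$

is (6), because $\gamma-1=(3q-2)/4$. ∎

### S8 Proof of Theorem 5

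We work on the event $\|\tilde\beta-\beta\|_\infty\le\delta_n$, on which $\mu\ge c\tau_n$. Steps 1 and 2 apply to both $F$ and $F^+$.

*Step 1: uniform convergence of the loss.* We have $L_0\le n^{-1}\sum_i|y_i|=O_p(1)$. Lemma 1(a) and (A5) give

$$\|\hat\beta\|_\infty=O_p\big(\lambda_n^{-1/2}+\tau_n^{-1/q}\big)=o_p(\sqrt n).$$

Comparing $\hat\alpha_k$ with zero in the loss at level $k$ shows that

$$n^{-1}\sum_i|z_i^\top\hat\alpha_k|\le C\Big(n^{-1}\sum_i|y_i|+\|\hat\beta\|_\infty\Big).$$

Since $Z$ is bounded and $E(ZZ^\top)$ is nonsingular, the left side is at least $c|\hat\alpha_k|$ for all $k$, with probability tending to one. Hence there is a sequence $B_n\to\infty$ with $B_n=o(\sqrt n)$ that bounds every $|\hat\alpha_k|$ and $\|\hat\beta_k\|_2$ with probability tending to one.

Let $e=Y-Z^\top a-\langle X,b\rangle$ with $|a|,\|b\|_2\le B_n$. By symmetrization and contraction (Ledoux and Talagrand, 1991, Theorem 4.12), the empirical means of $|e|-|Y|$ and $e-Y$ differ from their expectations by $O_p(B_n/\sqrt n)$, uniformly in $(a,b)$. Now $\rho_u(e)=|e|/2+(u-1/2)e$ and $E|Y|<\infty$. The empirical and expected check losses therefore differ by $o_p(1)$, uniformly in $(u,a,b)$.

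*Step 2: risk.* Fix $\epsilon>0$. Extend $\beta$ continuously, soft-threshold it at $2\epsilon$, and mollify. This yields a smooth $\beta^\epsilon$ that vanishes where $|\beta|\le\epsilon$ and satisfies $\|\beta^\epsilon-\beta\|_\infty\le3\epsilon$. On its support $\mu\le\tau_n\epsilon^{-\eta}$, so its total penalty tends to zero. By minimality and (S1),

$$L(\hat\beta)\le L(\beta)+C\epsilon+o(1).$$

The quantity $L(\beta)$ is at most the empirical loss at the true $(\alpha,\beta)$. By Step 1, the excess risk is at most $C\epsilon+o_p(1)$. It is nonnegative and $\epsilon$ is arbitrary, so it tends to zero in probability.

*Step 3: failure for $F$ when $q>2/3$.* For every $(a,b)$, (A4) gives

$$E|e|\ge E|Y-Q_Y(1/2\mid Z,X)|>0.$$

By Step 1, with probability tending to one, no level interpolates. Theorem 3(i) then shows that $\hat\beta$ does not vanish on $D$.

*Step 4: recovery.* Cover $D$ by finitely many squares $W_a$ whose doubles lie in the true null region. On these doubles $\mu\ge\mu_0=\tau_n(2\delta_n)^{-\eta}$, and $\lambda_n\mu_0\to\infty$. Since $\lambda_n\to0$, $L_0=O_p(1)$ and $G$ is bounded, condition (5) and its version for $F^+$ hold with probability tending to one. Theorem 3(ii) gives the conclusion for $q\le2/3$, and Theorem 3(iii) gives it for the level-adjusted LASSO. ∎

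## References

Agmon, S., Douglis, A. and Nirenberg, L. (1959). Estimates near the boundary for solutions of elliptic partial differential equations satisfying general boundary conditions. I. *Comm. Pure Appl. Math.* 12.

Antontsev, S. N., Díaz, J. I. and Shmarev, S. (2002). *Energy Methods for Free Boundary Problems*. Birkhäuser.

Berkovitz, L. D. and Pollard, H. (1967). A non-classical variational problem arising from an optimal filter problem. *Arch. Ration. Mech. Anal.* 26.

Bernardi, M., Canale, A. and Stefanucci, M. (2023). Locally sparse function-on-function regression. *J. Comput. Graph. Statist.* 32.

Bernis, F. (1984). Compactness of the support for some nonlinear elliptic problems of arbitrary order in dimension $N$. *Comm. Partial Differential Equations* 9.

Cardot, H., Crambes, C. and Sarda, P. (2005). Quantile regression when the covariates are functions. *J. Nonparametr. Stat.* 17.

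Fan, J. and Li, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. *J. Amer. Statist. Assoc.* 96.

Gabushin, V. N. (1967). Inequalities for the norms of a function and its derivatives in metric $L_p$. *Math. Notes* 1.

Hu, B. and Cao, J. (2026). Locally sparse estimation for simultaneous functional quantile regression. arXiv:2602.01691.

James, G. M., Wang, J. and Zhu, J. (2009). Functional linear regression that's interpretable. *Ann. Statist.* 37.

Kato, K. (2012). Estimation in functional linear quantile regression. *Ann. Statist.* 40.

Knight, K. and Fu, W. (2000). Asymptotics for lasso-type estimators. *Ann. Statist.* 28.

Lai, M.-J. and Schumaker, L. L. (1998). On the approximation power of bivariate splines. *Adv. Comput. Math.* 9.

Lassas, M. and Siltanen, S. (2004). Can one use total variation prior for edge-preserving Bayesian inversion? *Inverse Problems* 20.

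Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

Liang, W., Zhang, Q. and Ma, S. (2023). Locally sparse quantile estimation for a partially functional interaction model. arXiv:2301.03705.

Lin, Z., Cao, J., Wang, L. and Wang, H. (2017). Locally sparse estimator for functional linear regression models. *J. Comput. Graph. Statist.* 26. Preprint arXiv:1510.08547.

Nadler, B., Srebro, N. and Zhou, X. (2009). Semi-supervised learning with the graph Laplacian: the limit of infinite unlabelled data. *Adv. Neural Inf. Process. Syst.* 22.

Oudet, E. and Santambrogio, F. (2011). A Modica–Mortola approximation for branched transport and applications. *Arch. Ration. Mech. Anal.* 201.

Widman, K.-O. (1971). Hölder continuity of solutions of elliptic systems. *Manuscripta Math.* 5.

Zhou, J., Wang, N.-Y. and Wang, N. (2013). Functional linear model with zero-value coefficient function at sub-regions. *Statist. Sinica* 23.
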